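\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[breaklinks]{hyperref}

\title{Minimizing maximum lateness in multi-level projects:\\
a complete complexity classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Sig}[1]{\Sigma_{#1}^{p}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\maketitle

\begin{abstract}
We consider a project scheduled by $k$ decision makers who act in turn. Each of
them minimizes a maximum lateness and anticipates the optimal reactions of those
who act later. This is a multi-level problem of tropical pseudoquadratic
optimization. We determine its complexity for every $k\geq2$ and for every finite
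choice of closed, piecewise linear, shift-invariant types of constraints allowed
at each level in addition to time lags. The problem is always complete for level
$k-2$, $k-1$ or $k$ of the polynomial hierarchy, and the level is determined by
the ordinary and tropical convexity of the constraints of the last two decision
makers. In particular, time lags alone give a problem that lies one level below
$k$-level linear programming, and any further type of constraint at the last
level removes this advantage. As a consequence, $k$-level tropical linear
programming is $\Sig{k-1}$-complete, which is a tropical counterpart of
Jeroslow's theorem.
\end{abstract}

\section{Introduction}

Temporal project scheduling assigns times to the events of a project so as to
respect precedence relations and time windows, and to optimize a criterion such
as the maximum lateness \cite{NSZ}. A large project is seldom scheduled by one
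person. Its dates are fixed in turn by several parties with different interests,
and each party has to foresee how the next ones will react.

For a single decision maker, tropical (max-plus) algebra \cite{BCOQ,Butkovic}
gives a good understanding of such problems. When all constraints are time lags,
the optimal schedules can be written in closed form \cite{Krivulin}. AND/OR
precedence constraints and two-sided tropical inequalities lead to mean payoff
games \cite{MSS,AGG,GKS,PSW}. General tropically convex semilinear constraints
lead to stochastic games, and their solvability is in
$\mathrm{NP}\cap\mathrm{coNP}$ \cite{BM}.

Much less is known for several decision makers. Sergeev and Liu \cite{SL} gave
finite algorithms for some tropical bi-level problems. Krivulin and Sergeev
\cite{KS} solved in closed form a lexicographic two-stage problem of minimizing
the maximum lateness, in which the inner problem does not depend on any outer
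decision. They proposed to study problems where it does depend on such decisions,
with the same objectives and possibly richer constraints. They also pointed to the
lack of tropical duality and complementary slackness as an obstacle to reducing
multi-stage problems to problems with fewer stages.

In ordinary linear programming, the corresponding picture is known. Jeroslow
\cite{Jeroslow} proved that the $k$-level problem is hard for the class
$\Sig{k-1}$ of the polynomial hierarchy. Membership in this class was proved by
Buchheim \cite{Buchheim} for $k=2$, and by Sugishita and Carvalho \cite{SC} for
all $k$. Bi-level spanning tree problems with bottleneck objectives are studied
in \cite{BHH}. General completeness theorems exist for multi-level versions of
many NP-hard combinatorial problems \cite{GW,GOW}, and for quantified Boolean
constraints \cite{Hemaspaandra}. These results do not cover tropical constraints,
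and they do not tell which temporal constraints cause the hardness.

In this paper, we determine how many levels can be eliminated from a $k$-level
maximum lateness problem, for all closed piecewise linear shift-invariant
constraints. Two levels can be eliminated if the last decision maker has only
time lags and the preceding one has convex constraints. Otherwise, one level can
be eliminated if the constraints of the last decision maker are convex in the
ordinary, max-plus or min-plus sense. In all remaining cases, none can be
eliminated. More precisely, the problem is complete for $\Sig{k-2}$, $\Sig{k-1}$
and $\Sig{k}$ in these three cases, where $\Sig{0}=\mathrm{P}$ and
$\Sig{1}=\mathrm{NP}$. The classification does not depend on the complexity of
mean payoff or stochastic games.

The paper proceeds as follows. Section~\ref{s:scheduling} formulates the problem,
and Section~\ref{s:algebra} collects preliminary facts. In
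Section~\ref{s:structure}, we find the elementary constraints that are contained
in any constraint not reducible to time lags. Sections~\ref{s:upper}
and~\ref{s:lower} give the upper and lower bounds. They are combined in
Section~\ref{s:overall}, where Theorem~\ref{T:main} is the main result and
Corollary~\ref{C:tlp} treats tropical linear programming.

\section{Project scheduling problems}
\label{s:scheduling}

As an example, one can think of a construction project. The client fixes the
milestones, then the general contractor fixes the dates of deliveries and
handovers, and finally a subcontractor fixes the start times of the crews. Each
party is answerable for the lateness of its own list of tasks, and this lateness
depends on the decisions of all three.

\subsection{One-level project scheduling problems}

Let a project have events $0,1,\ldots,n$, which occur at times
$\bm z=(z_0,\ldots,z_n)^T\in\R^{n+1}$. A \emph{time lag} is a constraint
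$z_i-z_j\leq c$ with rational $c$. A \emph{lateness function} has the form
\begin{equation}
f(\bm z)=\max_{0\leq i,j\leq n}(a_{ij}+z_j-z_i),
\label{E:lateness}
\end{equation}
where $a_{ij}\in\mathbb{Q}\cup\{-\infty\}$ are not all equal to $-\infty$. Here
$a_{ij}+z_j$ is the finish time of a job that starts at $z_j$ and is due at
$z_i$.

A \emph{shift} adds the same real number to all coordinates of a vector. Time
lags and lateness functions are invariant under shifts. Event $0$ marks the
origin of time, and we put $z_0=0$ when convenient. Then bounds on single
variables are time lags, and both $z_i$ and $-z_i$ are lateness functions.

A \emph{temporal relation} is a shift-invariant subset of $\R^r$ that is a finite
union of closed rational polyhedra. Examples are the OR-precedence constraint
$z\geq\min(x,y)$, its mirror image $z\leq\max(x,y)$, the requirement $2z=x+y$
that a review be held halfway through a job, and the requirement $|x-y|\geq1$
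that two unit jobs do not overlap.

A \emph{language} $\Gamma$ is a finite, possibly empty, set of nonempty temporal
relations. A \emph{$\Gamma$-system} is a finite system of time lags and of
constraints $(z_{i_1},\ldots,z_{i_r})\in R$ with $R\in\Gamma$. The one-level
problem is to minimize \eqref{E:lateness} subject to a $\Gamma$-system.

A temporal relation is \emph{max-closed} (\emph{min-closed}) if it contains the
coordinatewise maximum (minimum) of any two of its points. Because of shift
invariance, this is the same as tropical convexity in the max-plus (min-plus)
sense. A relation is \emph{alcoved} if it is the solution set of a system of time
lags. A language is called convex, max-closed, min-closed or alcoved if all its
relations have the corresponding property.

\subsection{Multi-level project scheduling problem}

Let the events $1,\ldots,n$ be divided into disjoint, possibly empty, sets
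$J_1,\ldots,J_k$. Level $l$ controls the events in $J_l$, and takes the times of
the events in $I_l=\{0\}\cup J_1\cup\cdots\cup J_{l-1}$ as given. It has a
lateness function $f_l$ and a $\Gamma_l$-system with solution set
$P_l\subseteq\R^{n+1}$. Both may involve all the events.

We write $\bm z_I$ for the subvector of $\bm z$ indexed by $I$. Starting from
$S_{k+1}=\R^{n+1}$, we define the feasible and the optimal schedules of the
levels $l=k,\ldots,1$ by
\begin{equation}
\begin{aligned}
F_l&=P_l\cap S_{l+1},\\
S_l&=\{\bm z\in F_l:\ f_l(\bm z)\leq f_l(\bm u)
\text{ for all }\bm u\in F_l\text{ with }\bm u_{I_l}=\bm z_{I_l}\}.
\end{aligned}
\label{E:levels}
\end{equation}
This is the usual optimistic model, in which ties are resolved in favour of the
earlier levels. We say that an instance has \emph{common constraints} if
$P_l=\R^{n+1}$ for $l<k$, so that all levels are bound by the same set $P_k$.

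For fixed $k$ and fixed languages, the problem $\ML(\Gamma_1,\ldots,\Gamma_k)$ is
to decide, given the above data and a rational $\tau$, whether
\begin{equation}
f_1(\bm z)\leq\tau\quad\text{for some }\bm z\in F_1.
\label{E:question}
\end{equation}
Numbers are written in binary, and reductions are polynomial-time many-one.

The two-stage problem of \cite{KS} belongs to the case of $k=2$, $J_1=\emptyset$
and empty languages. The min-min problem of \cite{SL}, restricted to finite
vectors, takes the form \eqref{E:levels} with a min-closed $\Gamma_1$ and a
max-closed $\Gamma_2$ after a change of sign of the leader's variables.

We will often use \emph{time reversal} $\bm z\mapsto-\bm z$. It preserves the
classes of time lags, lateness functions and convex relations, and interchanges
max-closed and min-closed relations. Reversing all languages does not change the
complexity of the problem.

\section{Tropical algebra and linear formulas}
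\label{s:algebra}

\subsection{Matrices and time lags}

For matrices and vectors over $\R\cup\{-\infty\}$, we use the max-plus operations
\[
(\bm A\oplus\bm B)_{ij}=\max(a_{ij},b_{ij}),\qquad
(\bm A\otimes\bm B)_{ij}=\max_s(a_{is}+b_{sj}),
\]
and matrix powers refer to $\otimes$. All other operations have their ordinary
meaning. A system of time lags can be written as $\bm B\otimes\bm z\leq\bm z$.
The next two facts are standard (see \cite{BCOQ,Butkovic} and \cite{Murota},
respectively).

\begin{proposition}
\label{P:extend}
Let $\bm H$ be a matrix of order $n+1$, and let
$\bm W=\bm H^0\oplus\cdots\oplus\bm H^{n+1}$. Given $\bm z\in\R^{n+1}$ and an
index set $I$, a vector $\bm u\in\R^{n+1}$ with $\bm H\otimes\bm u\leq\bm u$ and
$\bm u_I=\bm z_I$ exists if and only if $w_{ij}+z_j\leq z_i$ whenever $i=j$ or
$i,j\in I$.
\end{proposition}
\begin{proof}
Necessity follows from $\bm W\otimes\bm u\leq\bm u$. Conversely, if all
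$w_{ii}\leq0$, then $\bm H$ has no cycle of positive weight. Hence $\bm W$ is its
Kleene star, and $\bm H\otimes\bm W\leq\bm W$. Take $\bm u=\bm W\otimes\bm v$,
where $\bm v_I=\bm z_I$ and the other entries of $\bm v$ are sufficiently small.
\end{proof}

\begin{proposition}
\label{P:alcoved}
A nonempty temporal relation $R$ is alcoved if and only if it is both max-closed
and min-closed.
\end{proposition}
\begin{proof}
Time lags have both properties. Conversely, let $c_{ij}$ be the supremum of
$w_i-w_j$ over $\bm w\in R$, which is rational and attained when finite. Suppose
that $z_i-z_j\leq c_{ij}$ for all $i,j$. By shift invariance, there are
$\bm w^{ij}\in R$ with $w^{ij}_i=z_i$ and $w^{ij}_j\leq z_j$. Then
$\bm z=\max_i\min_j\bm w^{ij}\in R$.
\end{proof}

\subsection{Linear formulas}

A \emph{formula} is built from linear inequalities with rational coefficients by
Boolean connectives and quantifiers over $\R$. A $\Sigma_q$-formula
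($\Pi_q$-formula) is a prenex formula with $q$ alternating, possibly empty,
blocks of quantifiers, of which the first is existential (universal). By
quantifier elimination, a continuous function whose graph is defined by a formula
is piecewise affine with finitely many rational pieces. The term \emph{piecewise
affine} will always have this meaning.

\begin{proposition}[Sontag \cite{Sontag}]
\label{P:sontag}
For each fixed $q\geq1$, the problem of deciding whether a $\Sigma_q$-formula
without free variables is true belongs to $\Sig{q}$.
\end{proposition}

We need two simple ways of passing to a limit inside a formula.

\begin{proposition}
\label{P:limits}
The following formulas can be computed in polynomial time.
\begin{itemize}
\item[(i)] Given a quantifier-free $\varphi(\bm u)$, a quantifier-free formula in
$\bm w,\bm v$ stating that $\varphi(\bm w+t\bm v)$ holds for all sufficiently
large $t$; and likewise for all sufficiently small $t>0$.
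\item[(ii)] Given a $\Sigma_1$-formula $\Phi(\bm p,\varepsilon)$, a
$\Sigma_1$-formula in $\bm p$ stating that $\Phi(\bm p,\varepsilon)$ holds for
all sufficiently small $\varepsilon>0$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Each inequality in $\varphi(\bm w+t\bm v)$ tests the sign of some $a+tb$,
where $a$ and $b$ are affine in $\bm w,\bm v$. For large $t$, this is the sign of
$b$, or the sign of $a$ if $b=0$. For small $t>0$, the roles of $a$ and $b$ are
interchanged.

(ii) Let $\Phi=\exists\bm u\,\varphi(\bm p,\bm u,\varepsilon)$. By (i), it
suffices to show that the statement is equivalent to the existence of
$\bm w,\bm v$ such that $\varphi(\bm p,\bm w+\varepsilon\bm v,\varepsilon)$ holds
for all small $\varepsilon>0$. One implication is clear. For the other, fix
$\bm p$. The solutions $(\bm u,\varepsilon)$ of $\varphi$ form a finite union of
sets, each given by a system of strict and weak linear inequalities. One of these
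sets, say $C$, has points with arbitrarily small $\varepsilon>0$. Its closure is
a polyhedron, and projections of polyhedra are closed, so the closure contains a
point $(\bm w,0)$. The segment from $(\bm w,0)$ to a point of $C$ with
$\varepsilon>0$ lies in $C$, except possibly for $(\bm w,0)$ itself.
\end{proof}

\subsection{Topical maps}

A map $T:\R^r\to\R^s$ is \emph{topical} if it is nondecreasing and commutes with
shifts. Such a map is nonexpansive in the maximum norm.

Let $R$ be a nonempty max-closed temporal relation. For every $\bm u$, the set
$\{\bm w\in R:\bm w\leq\bm u\}$ is nonempty, closed, max-closed and bounded from
above. Its greatest element $\pi_R(\bm u)$ is the tropical projection of $\bm u$
\cite{CGQ}. The map $\pi_R$ is topical and piecewise affine, and
\begin{equation}
R=\{\bm u:\ \bm u\leq\pi_R(\bm u)\}.
\label{E:projector}
\end{equation}

Kohlberg's theorem \cite{Kohlberg} states that, for any nonexpansive map
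$T:\R^r\to\R^r$ with finitely many affine pieces, there are $\bm w,\bm\chi$ such
that $T(\bm w+t\bm\chi)=\bm w+(t+1)\bm\chi$ for all $t\geq0$. As in \cite{AGG},
it yields a theorem of the alternative.

\begin{proposition}
\label{P:alternative}
Let $T:\R^r\to\R^r$ be topical with finitely many affine pieces. The inequality
$\bm u\leq T(\bm u)$ has no solution in $\R^r$ if and only if there are
$\bm w,\bm\chi$ such that $\bm\chi$ has a negative entry and
\begin{equation}
T(\bm w+t\bm\chi)\leq\bm w+(t+1)\bm\chi\quad\text{for all sufficiently large }t.
\label{E:halfline}
\end{equation}
\end{proposition}
\begin{proof}
If the vectors given by Kohlberg's theorem satisfy $\bm\chi\geq0$, then
$\bm w\leq T(\bm w)$. This proves necessity. Now let \eqref{E:halfline} hold for
$t\geq t_0$, and let $\bm u\leq T(\bm u)$. After a shift, we have
$\bm u\leq\bm w+t_0\bm\chi$. Induction gives $\bm u\leq\bm w+(t_0+s)\bm\chi$ for
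$s=1,2,\ldots$, and so $\bm\chi\geq0$.
\end{proof}

\section{Structure of temporal constraints}
\label{s:structure}

We say that $\Gamma$ \emph{expresses} a relation if this relation is a coordinate
projection of the solution set of a $\Gamma$-system. This is the primitive
positive definability used in constraint satisfaction since \cite{Schaefer}.
Expressible relations are temporal, and they inherit from $\Gamma$ the properties
of being convex, max-closed or min-closed. A relation expressed by $\Gamma_l$ may
be used as a constraint of level $l$: we give its auxiliary variables to this
level, and the sets \eqref{E:levels} keep the same projections onto the other
variables.

An inequality between $z$ and $G(x_1,\ldots,x_r)$ is expressed \emph{locally} if
its conjunction with all constraints $|x_i-x_j|\leq\rho$ is expressed for some
rational $\rho>0$.

We say that $\Gamma$ has a \emph{gap} if it expresses a relation $x-y\in D$ where
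$D\subseteq\R$ is not convex. Convex languages have no gaps. Neither have
max-closed languages, since $\max((a,0),(c,c-b))=(c,0)$ for $a<c<b$. By time
reversal, the same holds for min-closed languages.

\begin{lemma}
\label{L:mean}
Suppose that $\Gamma$ has no gap and is not min-closed.
\begin{itemize}
\item[(i)] The language $\Gamma$ expresses an inequality $z\leq\mu(x,y)$, where
$\mu$ is topical and piecewise affine and, for some rational $0<\kappa\leq1$,
\begin{equation}
\mu(0,0)=0,\qquad \mu(s,0)\geq\kappa s,\quad\mu(0,s)\geq\kappa s
\quad(0\leq s\leq1).
\label{E:mean}
\end{equation}
In particular, $\min(x,y)\leq\mu(x,y)\leq\max(x,y)$.
\item[(ii)] Either $\Gamma$ locally expresses $z\leq\max(x,y)$, or it locally
expresses $z\leq\lambda x+(1-\lambda)y$ for every rational $\lambda\in[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
We first reduce the number of variables to three. Let $R\subseteq\R^r$ be an
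expressible relation that is not min-closed, with $r$ as small as possible.
Clearly, $r\geq2$. Since $R$ is closed and its rational points are dense in it,
there are rational $\bm a,\bm b\in R$ with $\min(\bm a,\bm b)\notin R$. Rational
translates of $R$ are expressible, so we may assume that $\min(\bm a,\bm b)=0$.
Then $0\notin R$, and $\bm a,\bm b$ are nonnegative with disjoint nonempty
supports.

By the choice of $r$, the projection of $R$ that omits coordinate $j$ is
min-closed, and so it contains $0$. Therefore, for each $j$ there is $t_j\neq0$
with $t_j\bm e_j\in R$, where $\bm e_j$ is the unit vector.

By shrinking the supports, we may assume that each of $\bm a,\bm b$ has
inclusion-minimal support among the nonnegative vectors of $R$. Fix
$j\in\supp\bm a$ and $j'\in\supp\bm b$. Let $D$ be the set of values of
$u_j-u_{j'}$ over all $\bm u\in R$ such that
\[
u_i\geq u_{j'}\quad(i\in\supp\bm a,\ i\neq j),\qquad
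u_i=u_{j'}\quad(i\notin\supp\bm a).
\]
The set $D$ is convex because there is no gap, and it contains $a_j>0$ and $t_j$.
It does not contain $0$, since otherwise a shift of $\bm u$ would be a
nonnegative vector of $R$ with smaller support than $\bm a$. Hence $t_j>0$, and
by symmetry $t_{j'}>0$.

If $r=2$, then $R$ itself gives a gap, so $r\geq3$. We identify all coordinates
other than $j$ and $j'$. The result is an expressible ternary relation $R'$ that
contains $(t_j,0,0)$ and $(0,t_{j'},0)$, but not $(0,0,0)$.

Next, we define
\[
g(x,y)=\max\{z':\ (x',y',z')\in R',\ z'\leq x'\leq x,\ z'\leq y'\leq y\}.
\]
The set on the right is nonempty, closed and bounded from above. The function $g$
is topical and piecewise affine, and $z\leq g(x,y)$ is expressible. Moreover,
$g(t_j,0)=g(0,t_{j'})=0>g(0,0)$.

The function $\gamma(s)=g(s,0)$ has all its slopes in $[0,1]$, and
\[
\gamma(0)-\gamma(-t_{j'})<t_{j'},\qquad\gamma(t_j)-\gamma(0)>0.
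\]
Thus a piece of slope less than $1$ lies to the left of $0$, and a piece of
positive slope lies to the right of $0$. If some piece has a slope
$\alpha\in(0,1)$, let $s_0$ be a rational point inside it. Otherwise, all slopes
are $0$ or $1$, and there is a breakpoint $s_0$ where the slope changes from $0$
to $1$. Put
\[
\mu(x,y)=g(x+s_0,y)-\gamma(s_0)=y+\gamma(s_0+x-y)-\gamma(s_0).
\]
For small $|x-y|$, this function equals $\alpha x+(1-\alpha)y$ in the first case,
and $\max(x,y)$ in the second. Together with monotonicity, this gives (i). It
also gives (ii) in the second case.

In the first case, we remove the bias $\alpha$ by von Neumann's method of tossing
a coin twice \cite{vN}. Consider the local versions of the inequalities
\[
w\leq\alpha u+(1-\alpha)v,\qquad u\leq\alpha w+(1-\alpha)x,\qquad
v\leq\alpha y+(1-\alpha)w.
\]
They imply $w\leq(x+y)/2$. They hold as equalities for $w=(x+y)/2$ and suitable
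$u,v$ between $x$ and $y$. By adding $z\leq w$, we express $z\leq(x+y)/2$
locally. Finally, let $\lambda=i/K$ with integers $0\leq i\leq K$. The
constraints $w_0=y$, $w_K=x$, $2w_s\leq w_{s-1}+w_{s+1}$ for $0<s<K$, and
$z\leq w_i$ express $z\leq\lambda x+(1-\lambda)y$ locally, because a convex
sequence lies below its chord.
\end{proof}

\begin{lemma}
\label{L:gap}
A language without gaps is convex, max-closed or min-closed.
\end{lemma}
\begin{proof}
Let $\Gamma$ have no gap and be neither max-closed nor min-closed. We apply
Lemma~\ref{L:mean}(ii) to $\Gamma$ and to its reversal. For some $\rho>0$, we can
then express $z\leq G(x,y)$ and $z'\geq G'(x,y)$ in the range $|x-y|\leq\rho$,
where $G$ is the maximum or the arithmetic mean, and $G'$ is the minimum or the
arithmetic mean.

Unless both functions are means, $G-G'=c|x-y|$ with $c\in\{1/2,1\}$. The further
constraint $z'+\rho/2\leq z$ then allows $x-y=\pm\rho$ but not $x-y=0$, which is
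a gap. So both are means, and $2z=x+y$ is expressed in the range $|x-y|\leq\rho$.

Let $R\in\Gamma$, and let $\bm a,\bm b\in R$ be rational. To show that the
segment between them lies in $R$, we may shift $\bm b$ and assume that
$b_j-a_j=hk_j$, with positive integers $k_j$ and a rational $0<h\leq\rho/2$. With
$K=\max_jk_j$, consider the constraints
\begin{gather*}
0\leq w_1-w_0\leq h,\qquad 2w_s=w_{s-1}+w_{s+1}\quad(0<s<K),\\
(a_1+w_{k_1},\ldots,a_r+w_{k_r})\in R.
\end{gather*}
For $t\in[0,1]$, they allow $w_1-w_0=th$ exactly when
$\bm a+t(\bm b-\bm a)\in R$. The values $t=0$ and $t=1$ are allowed, and
therefore so are all intermediate ones. Since $R$ is the closure of its rational
points, it is convex.
\end{proof}

\section{Elimination of lower levels}
\label{s:upper}

By \eqref{E:levels}, optimality is a universal statement. We first show that,
under each of the three kinds of convexity, it is also an existential one. For
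polyhedra, this is complementary slackness, as used in \cite{Buchheim}. In the
tropical cases, the half-line \eqref{E:halfline} takes the place of the Lagrange
multipliers. Certificates for a single tropical problem are known
\cite{GKS,BM}; we need one formula that is valid for all decisions of the earlier
levels.

\begin{lemma}
\label{L:optimality}
Let $Q\subseteq\R^{n+1}$ be given by rational linear inequalities, or by a
$\Gamma$-system for a fixed max-closed or min-closed language $\Gamma$. Let $f$
be a lateness function, and let $0\in I$. One can compute in polynomial time a
$\Sigma_1$-formula in $\bm z$ stating that
\[
f(\bm z)\leq f(\bm u)\quad\text{for all }\bm u\in Q\text{ with }\bm u_I=\bm z_I.
\]
\end{lemma}
\begin{proof}
The statement means that, for $\theta=f(\bm z)$ and all small $\varepsilon>0$,
the system
\begin{equation}
\bm u\in Q,\qquad\bm u_I=\bm z_I,\qquad f(\bm u)\leq\theta-\varepsilon
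\label{E:improve}
\end{equation}
has no solution. The equality $\theta=f(\bm z)$ is quantifier-free. By
Proposition~\ref{P:limits}(ii), it is therefore enough to state the unsolvability
of \eqref{E:improve} by a $\Sigma_1$-formula in
$\bm p=(\bm z,\theta,\varepsilon)$.

If $Q$ is a polyhedron, then \eqref{E:improve} is an ordinary system
$\bm M\bm u\leq\bm b(\bm p)$ with constant $\bm M$ and affine $\bm b$. We claim
that it is unsolvable if and only if there are $\bm u$ and $\bm\lambda\geq0$ with
\[
\bm\lambda^T\bm M=0,\qquad\sum_i\lambda_i=1,\qquad
\lambda_i=0\ \text{ or }\ (\bm M\bm u)_i>b_i(\bm p)\quad\text{for each }i.
\]
These conditions imply $\bm\lambda^T\bm b(\bm p)<0$, which excludes solutions.
Conversely, if there is no solution, then the least $s$ for which the system
$(\bm M\bm u)_i\leq b_i(\bm p)+s$ is solvable exists and is positive. Optimal
primal and dual solutions of this linear program satisfy the conditions.

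Now let $\Gamma$ be max-closed. By shift invariance, the solvability of
\eqref{E:improve} does not change if $\bm u_I=\bm z_I$ is replaced by
$u_i-u_0=z_i-z_0$ for $i\in I$. The system then consists of relations from
$\Gamma$ and inequalities $u_i\leq u_j+c(\bm p)$ with affine $c$. By
\eqref{E:projector}, each relation amounts to upper bounds on its variables,
given by the coordinates of $\pi_R$. Let the $i$th coordinate of
$T_{\bm p}(\bm u)$ be the minimum of $u_i$ and of all these upper bounds on
$u_i$. The map $T_{\bm p}$ is topical with finitely many affine pieces, and the
system becomes $\bm u\leq T_{\bm p}(\bm u)$.

The finitely many maps $\pi_R$ are fixed. Hence $T_{\bm p}(\bm u)\leq\bm v$ is a
quantifier-free formula in $\bm p,\bm u,\bm v$, which can be computed in
polynomial time. By Proposition~\ref{P:limits}(i), the same is true of
\eqref{E:halfline} as a condition on $\bm p,\bm w,\bm\chi$.
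Proposition~\ref{P:alternative} now gives the required formula. The min-closed
case follows by time reversal.
\end{proof}

For time lags, no quantifier is needed at all. We group paths by the number of
arcs that carry the parameter, as in \cite{KO} and in the binomial expansions of
\cite{KS}.

\begin{lemma}
\label{L:pieces}
If $\Gamma_k$ is alcoved, then $S_k$ is a union of at most $(n+1)^3$ rational
polyhedra, which can be computed in polynomial time.
\end{lemma}
\begin{proof}
Write $P_k=\{\bm z:\bm B\otimes\bm z\leq\bm z\}$, and let $\bm A$ be the matrix
of $f_k$. Let $\bm T_{rs}$ be the tropical sum of all products of $s$ factors, of
which $r$ equal $\bm A$ and the others equal $\bm B$. These matrices are computed
from the identity matrix $\bm T_{00}$ by the recurrence
\[
\bm T_{rs}=(\bm A\otimes\bm T_{r-1,s-1})\oplus(\bm B\otimes\bm T_{r,s-1}),
\]
where undefined terms are omitted. Put $\bm T_r=\bigoplus_{s=r}^{n+1}\bm T_{rs}$.

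Fix $\bm z\in P_k$, and apply Proposition~\ref{P:extend} to the matrix with
entries $\max(a_{ij}-\theta,b_{ij})$. A vector $\bm u\in P_k$ with
$\bm u_{I_k}=\bm z_{I_k}$ and $f_k(\bm u)\leq\theta$ exists if and only if
\[
(\bm T_r)_{ij}+z_j-z_i\leq r\theta
\qquad(0\leq r\leq n+1;\ \ i=j\text{ or }i,j\in I_k).
\]
All these inequalities hold at $\theta=f_k(\bm z)$. This value cannot be
decreased exactly when one of them with $r\geq1$ is tight. Thus $S_k$ is the
union of the sets
\[
\{\bm z\in P_k:\ rf_k(\bm z)\leq(\bm T_r)_{ij}+z_j-z_i\}
\]
over the above triples with $r\geq1$ and finite $(\bm T_r)_{ij}$. These sets are
polyhedra, since $f_k$ is a maximum of affine functions.
\end{proof}

\begin{lemma}
\label{L:upper}
Let $k\geq2$. The problem $\ML(\Gamma_1,\ldots,\Gamma_k)$ belongs to $\Sig{k}$.
It belongs to $\Sig{k-1}$ if $\Gamma_k$ is convex, max-closed or min-closed. It
belongs to $\Sig{k-2}$ if $\Gamma_k$ is alcoved and $\Gamma_{k-1}$ is convex.
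\end{lemma}
\begin{proof}
All formulas below are computed in polynomial time, as $k$ is fixed. Suppose
that, for some $q\geq1$, the set $F_q$ has both a $\Sigma_1$-formula and a
$\Pi_1$-formula. We claim that the problem is then in $\Sig{q}$.

For $q=1$, question \eqref{E:question} is a $\Sigma_1$-formula. Let $q\geq2$. The
set $S_l$ is defined by
\[
\bm z\in F_l\ \wedge\ \forall\bm u\,\bigl(\bm u\notin F_l\ \vee\
\bm u_{I_l}\neq\bm z_{I_l}\ \vee\ f_l(\bm z)\leq f_l(\bm u)\bigr).
\]
For $l=q$, we use the $\Pi_1$-formula for the first occurrence of $F_q$ and the
$\Sigma_1$-formula for the second. This gives $\Pi_1$-formulas for $S_q$ and
$F_{q-1}$. Each further step turns a $\Pi_j$-formula for $F_l$ into a
$\Pi_{j+1}$-formula for $F_{l-1}$. So $F_1$ has a $\Pi_{q-1}$-formula, and
\eqref{E:question} is a $\Sigma_q$-formula. The claim follows from
Proposition~\ref{P:sontag}.

The set $F_k=P_k$ has a quantifier-free formula, so we can always take $q=k$. It
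also follows that $S_k$ has a $\Pi_1$-formula. A convex temporal relation is a
rational polyhedron. Thus, under the second assumption, $S_k$ has a
$\Sigma_1$-formula by Lemma~\ref{L:optimality}, and we can take $q=k-1$.

Under the third assumption, Lemma~\ref{L:pieces} represents $F_{k-1}$ as a union
of polynomially many polyhedra. If $k=2$, we decide \eqref{E:question} by linear
programming on each of them. If $k\geq3$, then $S_{k-1}$ has a $\Pi_1$-formula by
its definition. It has a $\Sigma_1$-formula by Lemma~\ref{L:optimality}, applied
to each of the polyhedra. So we can take $q=k-2$.
\end{proof}

\section{Hardness of multi-level scheduling}
\label{s:lower}

\subsection{Encoding of formula games}

Let $\psi$ be a Boolean formula in disjunctive normal form, with $m\geq1$ terms
and with variables $X_1,\ldots,X_N$ divided among $q$ rounds. Two players assign
the variables in alternate rounds. Max wants $\psi$ to be true. Min wants it to
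be false, and plays the last round. Deciding whether the player of the first
round wins is $\Sig{q}$-complete \cite{Stockmeyer,Wrathall}. We put $\sigma_i=1$
if $X_i$ belongs to Max, and $\sigma_i=0$ otherwise.

We represent $X_i$ by a time $x_i$, controlled by the level whose number is the
round of $X_i$. The levels $l<q$ control nothing else and have $P_l=\R^{n+1}$. An
\emph{encoding of $\psi$ at level $q$} specifies the remaining variables, among
them a variable $y$, the constraints of the levels $q,\ldots,k$, and the
objectives of the levels $q+1,\ldots,k$. With $z_0=0$, it has to satisfy three
conditions.
\begin{itemize}
\item[(a)] The projection of $F_q$ onto $\bm x$ is a product
$K_1\times\cdots\times K_N$. For each $\bm x$ in it, $y$ attains a minimum
$g(\bm x)$ over the points of $F_q$ with this $\bm x$.
\item[(b)] Each $K_i$ contains two numbers designated as truth values. For every
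$s\in K_i$, there is a truth value $s'$ such that changing $x_i$ from $s$ to $s'$
never decreases $g$ if $\sigma_i=1$, and never increases $g$ if $\sigma_i=0$.
\item[(c)] Rational numbers $\tau_0<\tau_1$ are given such that, on vectors of
truth values, $g\leq\tau_0$ if $\psi$ is false, and $g\geq\tau_1$ if $\psi$ is
true.
\end{itemize}

\begin{lemma}
\label{L:game}
If an encoding at level $q\geq1$ can be computed from $\psi$ in polynomial time,
then the problem is $\Sig{q}$-hard.
\end{lemma}
\begin{proof}
For $l\leq q$, let $f_l=y$ if Min plays round $l$, and $f_l=-y$ otherwise. Put
$V_q=g$. Let $V_{l-1}$ be the infimum (for Min) or the supremum (for Max) of
$V_l$ over the variables of round $l$. Property (b) passes from $V_l$ to
$V_{l-1}$, so all these extrema are attained at truth values. By (c), we have
$V_0\leq\tau_0$ if Min wins, and $V_0\geq\tau_1$ if Max wins.

We claim that every choice of $x_i\in K_i$ in the rounds before $l$ extends to a
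point of $S_l$, and that $y=V_{l-1}$ on $S_l$. For $l=q$, this follows from (a).
For $l<q$, it follows by downward induction, since $F_l=S_{l+1}$. Hence the
minimum of $f_1$ on $F_1$ is $V_0$ if Min starts, and $-V_0$ if Max starts. It
remains to take $\tau=\tau_0$ or $\tau=-\tau_1$, respectively.
\end{proof}

There is a simple way to obtain an encoding. Suppose that $F_q$ can be made to
impose an arbitrary system of three-literal clauses on variables with two
possible values. We describe a circuit for $\psi$ by such clauses, give the gate
variables to level $q$, and take the output gate as $y$, with the larger value
standing for truth. Then (a)--(c) hold. In this situation, we say that
\emph{level $q$ simulates clauses}.

\subsection{Time lags}

\begin{lemma}
\label{L:hard-lags}
For $k\geq3$, the problem is $\Sig{k-2}$-hard already for common constraints that
consist of time lags with integer constants of absolute value at most $2$.
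\end{lemma}
\begin{proof}
Let $q=k-2$ and $K_i=[-1,1]$, where $1$ is true and $-1$ is false. Level $k-1$
controls two variables $u_c,v_c$ for each term $c$ of $\psi$, and level $k$
controls $y$. The constraints are
\begin{gather*}
-1\leq x_i\leq1,\qquad-2\leq u_c\leq0,\qquad0\leq v_c\leq2,\qquad-1\leq y\leq0,\\
u_c\leq x_i-\sigma_i\quad\text{if }X_i\in c,\qquad
v_c\geq x_i+\sigma_i\quad\text{if }\neg X_i\in c.
\end{gather*}
They are solvable for every $\bm x\in[-1,1]^N$. The last two objectives are
\[
f_{k-1}=-y,\qquad f_k=\max\bigl(y,\ \max_c(u_c-v_c)\bigr).
\]
The optimal replies of level $k$ are all $y$ between $-1$ and
$\max(-1,\max_c(u_c-v_c))$. Level $k-1$ maximizes $y$ over these replies. Hence,
on $F_q=S_{k-1}$, we have
\[
y=g(\bm x)=\max\bigl(-1,\ \max_c(U_c-V_c)\bigr),
\]
where
\[
U_c=\min\bigl(\{0\}\cup\{x_i-\sigma_i:X_i\in c\}\bigr),\qquad
V_c=\max\bigl(\{0\}\cup\{x_i+\sigma_i:\neg X_i\in c\}\bigr).
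\]
This proves (a). On truth values, $U_c-V_c$ equals $0$ for a true term and is at
most $-1$ for a false one. So (c) holds with $\tau_0=-1$ and $\tau_1=0$.

To verify (b), let $x_i\geq0$ be changed to $1$. If $\sigma_i=1$, then the terms
that contain $\neg X_i$ already had $U_c-V_c\leq-1$, and the values of the other
terms do not decrease. Thus $g$ does not decrease. If $\sigma_i=0$, then no $U_c$
changes and no $V_c$ decreases. Thus $g$ does not increase. By symmetry, a value
$x_i\leq0$ can be changed to $-1$.
\end{proof}

\subsection{Other constraints at the last level}

\begin{lemma}
\label{L:hard-mean}
If $k\geq2$ and $\Gamma_k$ has no gap and is not alcoved, then the problem is
$\Sig{k-1}$-hard, already for common constraints.
\end{lemma}
\begin{proof}
By Proposition~\ref{P:alcoved} and time reversal, we may assume that $\Gamma_k$
is not min-closed. Take $\mu$ and $\kappa$ from Lemma~\ref{L:mean}. Let $q=k-1$
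and $K_i=[0,1+\sigma_i]$, where $1+\sigma_i$ is true and $0$ is false.

Level $q$ controls additional variables $p_i$ and $\bar p_i$, which stand for the
literals $X_i$ and $\neg X_i$. Level $k$ controls variables $t_c,y_c$ for the
terms $c=1,\ldots,m$, and minimizes $-y$, where $y=y_m$. The constraints are
\begin{gather*}
x_i\in K_i,\qquad 0\leq p_i,\bar p_i\leq1,\qquad p_i\geq x_i-\sigma_i,\qquad
\kappa\leq\mu(x_i,\bar p_i),\\
0\leq t_c,y_c\leq\kappa,\qquad t_c\leq p_i\ \text{ if }X_i\in c,\qquad
t_c\leq\bar p_i\ \text{ if }\neg X_i\in c,\\
y_1\leq t_1,\qquad y_c\leq\mu(y_{c-1},t_c)\quad(c\geq2).
\end{gather*}

Level $k$ attains its optimum by setting the $t_c$ and then the $y_c$
successively to their upper bounds. Hence, on $F_q=S_k$, the value of $y$ is a
nondecreasing function of the numbers $\min(\kappa,p_i)$ and
$\min(\kappa,\bar p_i)$.

For $x_i=s$, the least admissible $p_i$ is $\max(0,s-\sigma_i)$. The value
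$\bar p_i=1$ is admissible by \eqref{E:mean}, so there is also a least admissible
$\bar p_i$, which we denote by $\nu(s)$. This proves (a), and shows that $g$ is a
nondecreasing function of the pairs $L_i(x_i)$, where
\[
L_i(s)=\bigl(\min(\kappa,\max(0,s-\sigma_i)),\ \min(\kappa,\nu(s))\bigr).
\]

We have $\nu(s)=0$ for $s\geq1$ by \eqref{E:mean}, and $\nu(s)\geq\kappa$ for
$s<\kappa$ because $\mu\leq\max$. Therefore $L_i(0)=(0,\kappa)$ and
$L_i(1+\sigma_i)=(\kappa,0)$. If $\sigma_i=1$, then $L_i(s)\leq(0,\kappa)$ for
$s\leq1$, and $L_i(s)\leq(\kappa,0)$ for $s\geq1$. If $\sigma_i=0$, then
$L_i(s)\geq(0,\kappa)$ for $s<\kappa$, and $L_i(s)\geq(\kappa,0)$ for
$s\geq\kappa$. This proves (b).

On truth values, the largest admissible $t_c$ is $\kappa$ for a true term and $0$
for a false one. By \eqref{E:mean}, condition (c) holds with $\tau_0=0$ and
$\tau_1=\kappa^m$.
\end{proof}

\begin{lemma}
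\label{L:hard-gap}
If $\Gamma_q$ has a gap, where $1\leq q\leq k$, then the problem is
$\Sig{q}$-hard. For $q=k$, this holds already for common constraints.
\end{lemma}
\begin{proof}
We give the levels after $q$ no variables and no constraints, so that $F_q=P_q$.
A gap is given by a finite union $D$ of closed intervals with rational ends. We
restrict $D$ to the two ends of a bounded complementary interval, and translate.
This expresses $v'-v\in\{0,4\delta\}$ for some rational $\delta>0$.

By adding $-3\delta\leq u-v'\leq-\delta$, we express the relation
\[
E(u,v):\qquad\delta\leq|u-v|\leq3\delta.
\]
The constraints $v'\in\{0,4\delta\}$, $-3\delta\leq x-v'\leq0$ and
$0\leq x\leq\delta$ express $x\in\{0,\delta\}$. On such variables, $E$ is
negation. For $a,b,c\in\{0,\delta\}$, consider the system
\[
0\leq w\leq2\delta,\qquad E(w,a-\delta),\qquad E(w,b),\qquad E(w,c+2\delta).
\]
It is solvable unless the numbers $a-\delta$, $b$, $c+2\delta$ cover
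$\{0,\delta,2\delta\}$, which happens only for $(a,b,c)=(\delta,\delta,0)$.
Together with negation, this gives all three-literal clauses. Thus level $q$
simulates clauses, and Lemma~\ref{L:game} applies.
\end{proof}

\subsection{Tropical constraints at the preceding level}

It remains to treat a last level that has only time lags and is preceded by a
level with tropically convex constraints. The last level can supply one ordinary
linear equation. We show that this equation suffices to read $N$ bits from a
single number by repeated folding. A similar idea is used in \cite{SCsingle} for
bi-level linear programs with one leader variable.

\begin{lemma}
\label{L:hard-fold}
If $k\geq2$ and $\Gamma_{k-1}$ is max-closed or min-closed but not convex, then
the problem is $\Sig{k-1}$-hard.
\end{lemma}
\begin{proof}
By time reversal, we may assume that $\Gamma=\Gamma_{k-1}$ is max-closed. It has
no gap, and it is not min-closed by Proposition~\ref{P:alcoved}. So
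Lemma~\ref{L:mean} applies.

Let level $k$ control one variable $w$, have no constraints, and minimize
$\max(w-a,b-w)$. Its reply is $w=(a+b)/2$. Level $k-1$ controls $a$ and $b$ and
requires $w=0$, which enforces $b=-a$. We show that level $k-1$ can then simulate
clauses.

\emph{Step 1: the absolute value.} Let $h$ be a continuous function near $0$ with
$h(0)=0$. We call $h$ \emph{realizable} if $\Gamma$ expresses a relation
$H(a,b,u)$, which may involve the origin, with two properties: it is preserved
when $a$ and $b$ increase, and $H(s,-s,u)$ is equivalent to $u\leq h(s)$ for all
small $|s|$.

The functions $0$, $s$ and $-s$ are realizable. If $h(s)$ is realizable, then so
is $h(-s)$. If $h_1,\ldots,h_r$ are realizable, $G$ is topical with $G(0)=0$, and
$u\leq G(\bm v)$ is expressed locally, then $G(h_1,\ldots,h_r)$ is realizable.
Indeed, it suffices to combine $u\leq G(\bm v)$ with the relations
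$H_j(a,b,v_j)$. In particular, we may take $G=\min$.

Write $s^+=\max(s,0)$. We claim that the functions
\begin{equation}
cs^+,\qquad c|s|,\qquad-c|s|
\label{E:three}
\end{equation}
are realizable for some rational $0<c\leq1$. If $z\leq\max(x,y)$ is expressed
locally, this is clear with $c=1$.

Otherwise, by Lemma~\ref{L:mean}(ii), we may take rational convex combinations of
two realizable functions. So $\lambda s$ is realizable for all rational
$|\lambda|\leq1$. Choose a nonconvex $R\in\Gamma$. By \eqref{E:projector}, some
coordinate $\pi_j$ of $\pi_R$ is not concave. Its restriction to some rational
line therefore has a breakpoint at which the slope increases. Thus there are
rational $\bm e,\bm d$ with all $|d_i|\leq1$, and rational $\beta$ and $c>0$,
such that
\[
\pi_j(\bm e+s\bm d)-\pi_j(\bm e)=\beta s+4cs^+\quad\text{for small }|s|.
\]
Since $\pi_j$ is nonexpansive, $|\beta|\leq1$ and $c\leq1/2$. The inequality
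$u\leq\pi_j(\bm v)$ is expressible: it says that $u\leq v'_j$ for some
$\bm v'\in R$ with $\bm v'\leq\bm v$. Hence $\beta s+4cs^+$ is realizable. Its
mean with $-\beta s$ is $2cs^+$. The means of the latter function with $0$ and
with $2c(-s)^+$ are $cs^+$ and $c|s|$. Finally, $-c|s|=\min(cs,-cs)$, which
proves the claim.

\emph{Step 2: folding.} Let $H_1,H_2,H_3$ realize the functions \eqref{E:three}
for $|s|\leq\rho$, where $0<\rho\leq1$ is rational. Let $N$ be the number of
Boolean variables in the clauses, and put
\[
\rho_i=\rho(c/2)^{i-1},\qquad\delta=c\rho_N2^{-N}.
\]
We impose $|a|\leq\rho$, $a_1=a$, $b_1=b$ and, for $i=1,\ldots,N$,
\begin{gather*}
H_2(a_i,b_i,a_{i+1}+\rho_{i+1}),\qquad H_3(a_i,b_i,b_{i+1}-\rho_{i+1}),\\
H_1(a_i,b_i,p_i),\qquad H_1(b_i,a_i,\bar p_i),\qquad0\leq p_i,\bar p_i\leq\delta.
\end{gather*}
We claim that, under $b=-a$, these constraints allow exactly those vectors
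$\bm p,\bar{\bm p}\in[0,\delta]^N$ for which $\min(p_i,\bar p_i)=0$ for all $i$.

Define $s_1=a$ and $s_{i+1}=c|s_i|-\rho_{i+1}$. Then $|s_i|\leq\rho_i$. The
relations $H_j$ are preserved when their first two arguments increase, so
induction gives $a_i\leq s_i$ and $b_i\leq-s_i$. It follows that
$p_i\leq cs_i^+$ and $\bar p_i\leq c(-s_i)^+$, and one of these bounds is zero.

Conversely, the numbers $\xi_i=s_i/\rho_i$ satisfy $\xi_{i+1}=2|\xi_i|-1$. Start
from $\xi_{N+1}=0$ and put $\xi_i=\pm(1+\xi_{i+1})/2$, with arbitrarily
prescribed signs. For $i\leq N$, the number $\xi_i$ lies in $(-1,1)$ and is an
odd multiple of $2^{-(N+1-i)}$. So it has the prescribed sign, and
$c|s_i|\geq\delta$. The choice $a_i=s_i$ and $b_i=-s_i$ now allows any
$p_i\in[0,\delta]$ if $s_i>0$, and any $\bar p_i\in[0,\delta]$ if $s_i<0$. This
proves the claim.

\emph{Step 3: clauses.} Take $\mu$ and $\kappa$ from Lemma~\ref{L:mean}, and put
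$\eta=\kappa\delta$. Let $\delta_1$ and $\delta_2$ be the least numbers with
$\mu(\delta_1,0)\geq\eta$ and $\mu(0,\delta_2)\geq\eta$. They are rational and
lie in $[\eta,\delta]$. The further constraints
\[
p_i\leq\delta_1,\qquad\bar p_i\leq\delta_2,\qquad\eta\leq\mu(p_i,\bar p_i)
\]
leave exactly the two possibilities $(\delta_1,0)$ and $(0,\delta_2)$ for each
pair $(p_i,\bar p_i)$. By \eqref{E:mean}, a clause whose literals are represented
by the variables $\ell_1,\ell_2,\ell_3$ is equivalent to the expressible
constraint
\[
\kappa^2\eta\leq\mu(\ell_1,\mu(\ell_2,\ell_3)).
\]
All constants have $O(N)$ bits. So level $k-1$ simulates clauses on the variables
$p_i$, and Lemma~\ref{L:game} applies.
\end{proof}

\section{Overall classification of computational complexity}
\label{s:overall}

\subsection{Maximum lateness problems}

We can now state the main result.

\begin{theorem}
\label{T:main}
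Let $k\geq2$, and let $\Gamma_1,\ldots,\Gamma_k$ be any languages. The complexity
of $\ML(\Gamma_1,\ldots,\Gamma_k)$ is as follows.
\begin{itemize}
\item[(i)] If $\Gamma_k$ is alcoved and $\Gamma_{k-1}$ is convex, then the
problem is solvable in polynomial time for $k=2$, and is $\Sig{k-2}$-complete for
$k\geq3$.
\item[(ii)] If $\Gamma_k$ is convex, max-closed or min-closed, but the assumption
of (i) fails, then the problem is $\Sig{k-1}$-complete.
\item[(iii)] If $\Gamma_k$ is neither convex, nor max-closed, nor min-closed,
then the problem is $\Sig{k}$-complete.
\end{itemize}
If $\Gamma_{k-1}=\Gamma_k$, then the same classification holds for instances with
common constraints.
\end{theorem}
\begin{proof}
All upper bounds are given by Lemma~\ref{L:upper}. The lower bound in (i) is
Lemma~\ref{L:hard-lags}. In case (iii), the language $\Gamma_k$ has a gap by
Lemma~\ref{L:gap}, and we apply Lemma~\ref{L:hard-gap} with $q=k$.

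In case (ii), the language $\Gamma_k$ has no gap. If it is not alcoved, we apply
Lemma~\ref{L:hard-mean}. All reductions used so far have common constraints.

The remaining possibility is that $\Gamma_k$ is alcoved and $\Gamma_{k-1}$ is not
convex, which cannot happen when the two languages coincide. If $\Gamma_{k-1}$
has a gap, we apply Lemma~\ref{L:hard-gap} with $q=k-1$. Otherwise, it is
max-closed or min-closed by Lemma~\ref{L:gap}, and we apply
Lemma~\ref{L:hard-fold}.
\end{proof}

The table below shows the resulting classes for the examples of
Section~\ref{s:scheduling}, when all levels use the same language.

\begin{center}
\begin{tabular}{lccc}
\hline
Constraints added to time lags & $k=2$ & $k=3$ & any $k\geq2$\\
\hline
none & P & NP & $\Sig{k-2}$\\
$z\geq\min(x,y)$ & NP & $\Sig{2}$ & $\Sig{k-1}$\\
$z\leq\max(x,y)$ & NP & $\Sig{2}$ & $\Sig{k-1}$\\
$2z=x+y$ & NP & $\Sig{2}$ & $\Sig{k-1}$\\
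any two of the previous three & $\Sig{2}$ & $\Sig{3}$ & $\Sig{k}$\\
$|x-y|\geq1$ & $\Sig{2}$ & $\Sig{3}$ & $\Sig{k}$\\
\hline
\end{tabular}
\end{center}

\subsection{Multi-level tropical linear programming}

In a \emph{$k$-level tropical linear program}, we have $z_0=0$, and each $P_l$ is
the set of finite solutions of a two-sided system
$\bm A_l\otimes\bm z\leq\bm B_l\otimes\bm z$. Each level minimizes or maximizes a
tropical linear form $\max_j(c_j+z_j)$ with at least one finite coefficient. The
sets $F_l$ and $S_l$ are defined as in \eqref{E:levels}. We ask whether the first
level can attain a value at least as good as a given threshold.

\begin{corollary}
\label{C:tlp}
For every $k\geq2$, and for every fixed choice between minimization and
maximization at each level, $k$-level tropical linear programming is
$\Sig{k-1}$-complete.
\end{corollary}
\begin{proof}
The max-closed relation $z\leq\max(x,y)$ and time lags express any two-sided
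system with polynomially many constraints. They also express the equality between
a tropical linear form and a new variable, which then serves, with the
appropriate sign, as the objective. Membership follows from Theorem~\ref{T:main}.

For hardness, let $q=k-1$, and describe a circuit for $\psi$ by clauses.
Represent each input and each gate by a pair $p_i,\bar p_i$. Input pairs belong
to the level of their round, and gate pairs to level $q$. Level $q$ requires that
$p_i,\bar p_i\in[0,2]$, that $\max(p_i,\bar p_i)\geq2$, and that the maximum of
the literals of each clause be at least $2$.

Level $k$ controls variables $t_i$ and $t,t'\in[0,1]$, subject to
\[
t_i\leq p_i,\qquad t_i\leq\bar p_i,\qquad t\leq\max_it_i,\qquad1\leq\max(t,t').
\]
If level $k$ maximizes, its objective is $t$, and level $q$ requires $t=0$. This
can be met exactly when $\min(p_i,\bar p_i)=0$ for all $i$. If level $k$
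minimizes, its objective is $t'$, and level $q$ requires $t'=1$. This can be met
exactly when $\min(p_i,\bar p_i)<1$ for all $i$. In both cases, the points of
$F_q$ describe evaluations of the circuit, in which true literals equal $2$ and
false literals are less than $1$. Every choice of admissible input pairs extends
to such a point.

For $l\leq q$, let $W_l$ be the output literal that is true when the player of
round $l$ wins. Level $l$ receives one more variable $o_l\in[0,1]$. It either
minimizes $o_l$ subject to $1\leq\max(o_l,W_l)$, or maximizes $o_l$ subject to
$o_l\leq\max(0,W_l-1)$. In either case, the best value of $o_l$ is attained,
depends only on the winner, and is strictly better when this player wins.

By downward induction on $l$, every admissible position before round $l$ extends
to a point of $S_l$, and at every such point the winner is the player who has a
winning strategy from that position. For $l=1$, this gives the reduction, with
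threshold $0$ for minimization and $1$ for maximization.
\end{proof}

\section{Discussion}

Theorem~\ref{T:main} shows how far the approach of \cite{KS} can be carried.
Unless $\mathrm{P}=\mathrm{NP}$, the problem $\ML(\Gamma_1,\ldots,\Gamma_k)$ with
$k\geq2$ has an efficiently computable solution only when there are two levels,
the follower has time lags, and the leader has convex constraints. The absence of
classical duality does not prevent the elimination of a level, since
Lemma~\ref{L:optimality} achieves this for tropical constraints as well as for
linear ones. The elimination of a second level does distinguish between them: by
Lemma~\ref{L:hard-fold}, tropical convexity at level $k-1$ cannot replace
ordinary convexity.

We have kept the number of levels fixed. The reduction in Lemma~\ref{L:hard-lags}
is polynomial in $k$ as well. Hence the problem with time lags alone is
PSPACE-hard when $k$ is part of the input.

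The classification concerns the optimistic model, continuous time, and closed
shift-invariant constraints. The pessimistic model, integer times, strict
inequalities, and calendars attached to a fixed origin of time are not covered,
and each of them leads to a separate classification problem.

\end{document}
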